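\documentclass[11pt]{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{mdframed}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newcommand{\TickTimer}{\mathsf{TickTimer}}
\newcommand{\Last}{\mathsf{Last}}
\newcommand{\poly}{\mathsf{poly}}
\renewcommand{\paragraph}[1]{\vspace{0.15cm}\noindent{\bf #1}}

\title{One Coin and Two Gates per Bit:\\ A Short Proof for Compressed Neural Timers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{randomized neural timer} is a spiking neural network whose output fires for $t$ consecutive rounds after a spike of its input, and falls silent within $2t$ rounds unless the input fires again. For each input spike, it may fail with probability $\delta$. The main theorem of Hitron and Parter [ESA'19] is that $O(\min\{\log\log 1/\delta,\log t\})$ threshold gates and one random neuron suffice for this task. Their network simulates a population of random neurons in phases, using three interacting deterministic modules.

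We give a short proof of this theorem that relies only on the Chernoff bound. Our random neuron has no incoming edges, and the rest of the network counts its spikes up to $\Theta(\log 1/\delta)$. Each bit of the count is stored as the \emph{difference} of two gates. As a result, three linear inequalities define the entire counter, and it increments, restarts and halts in a single round. The size is at most $2\min\{\log\log(2/\delta),\log t\}+O(1)$.

We also consider the stronger demand that, with probability $1-\delta$, the output falls silent on time in \emph{all} of $m$ long pauses of the input. The same network meets it with $m/\delta$ in place of $1/\delta$. A short lower bound shows that for $\delta\le 1/4$ the resulting size is optimal up to a factor of two and lower-order terms. In particular, the dependence on $m$ cannot be removed.
\end{abstract}

\section{Introduction}
A neuron in a \emph{stochastic spiking neural network} (SNN) \cite{Maa97,LMP17} reacts only to the spikes of the preceding round. Whatever the network knows about the more distant past must therefore be encoded in the set of neurons that are currently firing. This makes even the measurement of time an algorithmic problem, whose natural cost is the number of auxiliary neurons. Hitron and Parter \cite{HP19} showed that randomness can make this cost independent of the length of the measured interval. The purpose of this paper is to give a simple proof of their result, in their model, with every weight and threshold specified.

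\subsection{Measuring Time by Counting Random Ticks}\label{sec:results}
The following problem was posed in \cite{HP19}; see Definition~\ref{def:rand} for the formal version.
\begin{mdframed}
Design a small network with input $x$ and output $y$ in which every spike of $x$ has the following effect with probability at least $1-\delta$. The output fires in each of the next $t$ rounds, and it is idle from $2t$ rounds after the spike for as long as $x$ has not fired again.
\end{mdframed}

\begin{theorem}[Upper Bound for Randomized Timers]\label{thm:upper}
For every integer $t\ge1$ and every $\delta\in(0,1)$, there is a randomized neural timer with error $\delta$ per input spike and at most
\[
2\min\{\log\log(2/\delta),\ \log t\}+O(1)
\]
auxiliary neurons. At most one neuron is random, and the others are threshold gates.
\end{theorem}
This is Theorem~2 of \cite{HP19} with an explicit leading constant. The input may fire in any fixed pattern, and the execution may be arbitrarily long.

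The proof has two steps. A random neuron \emph{ticks} independently in each round, at a rate that places its $k^{th}$ tick after about $1.5t$ rounds. For $k=\Theta(\log 1/\delta)$, the Chernoff bound puts this tick between $t$ and $2t$ with probability $1-\delta$. It then remains to count $k$ ticks with $O(\log k)$ gates.

\paragraph{Why Is the Counter Simple?}
A bit of an incremented number is an exclusive-or, which one threshold gate cannot compute. Computing it with more gates normally takes more rounds, and one must then deal with ticks and restarts that arrive in the middle of an update. We never compute the bits explicitly. Each new bit indicates that a certain weighted sum lies in an interval, so it is the difference of two threshold gates. The gates of the next round read this difference directly through their weights. The same representation provides the restart: when $x$ forces \emph{all} gates to fire, all differences become zero.

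\paragraph{One Spike or the Whole Execution?}
Theorem~\ref{thm:upper} bounds the error for each spike, as in the problem statement in the abstract and introduction of \cite{HP19}. Definition~2 of that paper and the comment following it ask for more: with probability $1-\delta$, the output should \emph{never} fire late in a window of $\poly(t)$ rounds. Say that the input has a \emph{pause} whenever a spike is followed by $2t$ rounds without a spike. Late firing can occur only after such a spike, so Theorem~\ref{thm:upper} already gives the stronger guarantee when there is one pause. We determine its cost in general.

\begin{theorem}[Tight Bounds for $m$ Pauses]\label{thm:pauses}
Let $t,m\ge1$ and $\delta\in(0,1)$. Consider networks that satisfy the following on all inputs with at most $m$ pauses: each spike makes $y$ fire for $t$ rounds with probability at least $1-\delta$, and with probability at least $1-\delta$ the output never fires late.
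\begin{enumerate}
\item[(1)] There is such a network with at most $2\min\{\log\log(2m/\delta),\log t\}+O(1)$ auxiliary neurons and at most one random neuron.
\item[(2)] If $\delta\le1/4$, every such network has at least $\min\{\Lambda-\log\Lambda-4,\ \log t\}$ auxiliary neurons, where $\Lambda=\log\log(m/\delta)$. This holds even if the guarantees cover only the first $3mt$ rounds.
\end{enumerate}
\end{theorem}
For $m=1$, part (2) recovers the matching lower bound of \cite[Theorem~3]{HP19}. For $m=t$ and $\delta=1/4$, it shows that a simultaneous guarantee over $3t^2$ rounds needs $\Omega(\log\log t)$ neurons. Thus the bound $O(\log\log1/\delta)$ is false for the window-wide requirement with unrestricted inputs. For polynomial windows of at least $3t^2$ rounds and $\delta\le1/4$, the correct bound is $\Theta(\min\{\log\log(t/\delta),\log t\})$. It agrees with the bound stated in \cite{HP19} whenever $\delta\le1/t$.

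\paragraph{Comparison with the Proof of \cite{HP19}.}
The original proof is the only one we know of. It first analyzes a population of $\Theta(\log1/\delta)$ random neurons that drop out independently. It then simulates each round of this population by a phase of a single neuron. The simulation uses a phase timer, a second timer with a programmable duration, a counter, and wiring for copying and clean-up. An induction shows that the two processes have the same distribution. Our proof has no population, phases or simulation, and Lemma~\ref{lem:count} replaces all three modules and their wiring. Our lower bound keeps the idea of \cite{HP19}, which is to pump a recurring state. We look for the repetition among fixed rounds, which removes the need to handle random return times.

\paragraph{Additional Related Work.}
Sampling at a fixed rate and counting up to a threshold is not new. Nelson and Yu \cite[Section~1.2]{NY22} use exactly this procedure, with a Chernoff bound, to solve a gap version of approximate counting in $O(\log\log1/\delta)$ bits. Their algorithm is not a neural network; see \cite{HMP20} for the relation between streaming algorithms and SNNs. One could run it on an existing neural counter, but would inherit the analysis of that counter and would still have to arrange the restart and the halt.

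The counter closest to ours is that of Lynch and Wang \cite{LW20}. It updates all digits at once and has two gates for each high bit, both of which fire briefly when the bit returns to zero. It uses a separate subnetwork for the two low bits, is verified by a case analysis of clean and intermediate states, and has neurons with outgoing weights of both signs, which the present model forbids. Finally, writing the indicator of an interval as a difference of threshold gates is a classical device for feedforward circuits, see e.g.\ \cite{SRK91}. Our contribution to the upper bound is a recurrent network in which this device handles counting, restarting and the sign restriction together.

\subsection{Preliminaries}
We work in the model of \cite{HP19}. Logarithms are in base $2$ unless written $\ln$, and asymptotic size bounds allow an additive constant.

\textbf{Networks.} A network has an input neuron $x$ with no incoming edges, an output neuron $y$, and auxiliary neurons. Edges have real weights $w(v,u)$, and each non-input neuron $u$ has a threshold $b(u)\ge0$. Self-loops and edges leaving $y$ are allowed. Every neuron must be \emph{excitatory} (no negative outgoing weight) or \emph{inhibitory} (no positive outgoing weight).

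\textbf{Dynamics.} Let $u^\tau\in\{0,1\}$ indicate whether $u$ fires in round $\tau\ge0$. The sequence $x^0,x^1,\ldots$ is arbitrary and fixed in advance. The potential of a non-input neuron $u$ in round $\tau+1$ is
\[
P=\sum_v w(v,u)\,v^{\tau}-b(u).
\]
A \emph{threshold gate} fires iff $P\ge0$. A \emph{random} (spiking) neuron fires with probability $1/(1+e^{-P})$, using fresh randomness. In our constructions, all non-input neurons are idle in round $0$.

\textbf{Notation.} The \emph{state} $s_\tau$ is the vector of values $u^\tau$ of the non-input neurons. We write $\Last(\tau)$ for the latest round $\sigma\le\tau$ in which $x$ fires, if there is one.

\textbf{Chernoff Bounds} \cite[Theorems~4.4 and~4.5]{MU05}\textbf{.} For a binomial variable $Z$ with mean $\mu$, and for $0<\epsilon<1$,
\[
\Pr[Z\ge(1+\epsilon)\mu]\le e^{-\epsilon^2\mu/3}
\qquad\text{and}\qquad
\Pr[Z\le(1-\epsilon)\mu]\le e^{-\epsilon^2\mu/2}.
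\]

\section{A Deterministic Construction for Counting Ticks}\label{sec:det}
For an integer $k\ge1$, the network $\TickTimer(k)$ keeps $y$ firing from each spike of $x$ until a designated neuron $a$ has fired $k$ more times. We call the spikes of $a$ \emph{ticks}, and choose its firing rule later.

\paragraph{Detailed Construction.}
Let $n=\lceil\log k\rceil$. The auxiliary neurons are $a$ and $2n$ threshold gates $d_i,e_i$ for $0\le i<n$. Define the linear forms
\[
V_i=a+\sum_{0\le j<i}2^j(d_j-e_j),\qquad 0\le i\le n .
\]
The gates and the output obey the following rules, where the inequalities refer to the previous round:
\begin{alignat*}{3}
d_i&\text{ fires iff}\quad& &2^{n+1}x+2^{i+1}y-V_{i+1}& &\ \ge\ 1,\\
e_i&\text{ fires iff}\quad& &2^{n+1}x+2^{i}y-V_{i+1}& &\ \ge\ 1,\\
y&\text{ fires iff}\quad& &2^{n+1}x+ky-V_{n}& &\ \ge\ 1.
\end{alignat*}
The coefficients are the edge weights, and all these thresholds equal $1$. The neurons $x,y,e_j$ occur only with positive coefficients, and $a,d_j$ only with negative ones. Hence every neuron is excitatory or inhibitory, as required.

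\begin{lemma}[Correctness]\label{lem:count}
For any firing patterns of $x$ and $a$, we have $y^{\tau+1}=1$ iff $\Last(\tau)$ is defined and there are fewer than $k$ ticks in the rounds $(\Last(\tau),\tau]$.
\end{lemma}
\begin{proof}
The inequality of $e_i$ implies that of $d_i$, so $d_i-e_i\in\{0,1\}$ in every round. These differences are therefore the binary digits of the number $C=\sum_{i<n}2^i(d_i-e_i)$, and
\[
V_i=(C\bmod 2^i)+a\ \in\ \{0,\ldots,2^i\}.
\]
Consider one round, and mark the values in the next round by primes.
\begin{enumerate}
\item[(i)] If $x=1$, all the inequalities hold. Thus $y'=1$ and $C'=0$.
\item[(ii)] If $x=y=0$, none of them holds. Thus $y'=0$.
\item[(iii)] If $x=0$ and $y=1$, then $d_i'-e_i'=1$ iff $2^i\le V_{i+1}<2^{i+1}$. Since $V_{i+1}\le2^{i+1}$, this says that bit $i$ of $V_{i+1}$ is $1$. That bit is also bit $i$ of $C+a$, because $V_{i+1}\equiv C+a\pmod{2^{i+1}}$. Moreover, $y'=1$ iff $C+a<k$. In that case $C+a<2^n$, and so $C'=C+a$.
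\end{enumerate}
By (ii), $y$ is idle until $x$ first fires. By (i), every spike of $x$ turns $y$ on and sets $C$ to $0$. From then on, as long as $x$ is idle, (iii) shows that $C$ counts the ticks and that $y$ fires up to and including the round of the $k^{th}$ tick. In the next round $y$ is idle, and by (ii) it remains idle until $x$ fires again.
\end{proof}

\paragraph{An Exact Timer.}
Take $k=t$, and let $a$ be a threshold gate with no incoming edges and threshold $0$. Then $a$ ticks in every round $\tau\ge1$. By Lemma~\ref{lem:count}, $y$ fires iff $x$ fired in one of the preceding $t$ rounds. This is an error-free timer with $2\lceil\log t\rceil+1$ auxiliary gates, which also reproves \cite[Theorem~1(1)]{HP19}. Figure~\ref{fig:run} shows an execution.

\begin{figure}[ht]
\centering
\begin{tabular}{c|ccccc}
round & 1 & 2 & 3 & 4 & 5\\ \hline
$(d_1,e_1)$ & $(1,1)$ & $(1,1)$ & $(1,0)$ & $(1,0)$ & $(0,0)$\\
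$(d_0,e_0)$ & $(1,1)$ & $(1,0)$ & $(0,0)$ & $(1,0)$ & $(0,0)$\\
$C$ & 0 & 1 & 2 & 3 & 0\\
$y$ & 1 & 1 & 1 & 1 & 0
\end{tabular}
\caption{\small The exact timer for $t=4$, after a spike of $x$ in round $0$.}\label{fig:run}
\end{figure}

\section{Randomized Neural Timers}\label{sec:rand}
\begin{definition}[Randomized Neural Timer]\label{def:rand}
A network is a \emph{randomized neural timer} with time parameter $t$ and error $\delta$ per spike if, for every input, $y$ is idle until $x$ first fires, and for every round $\sigma$ in which $x$ fires, with probability at least $1-\delta$ both of the following hold.
\begin{itemize}
\item[(T1)] $y$ fires in all of the rounds $\sigma+1,\ldots,\sigma+t$.
\item[(T2)] $y$ is idle in every round $\tau\ge\sigma+2t$ with $\Last(\tau)=\sigma$.
\end{itemize}
We say that $y$ \emph{fires late} when it violates (T2) for some spike.
\end{definition}

\subsection{Construction with $O(\log\log 1/\delta)$ Neurons}
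\paragraph{Proof of Thm.~\ref{thm:upper}.}
Let $k=\lceil24\ln(2/\delta)\rceil$. If $t\le2k$, use the exact timer. Otherwise, let
\[
p=\frac{2k}{3(t-1)}\le\frac13 ,
\]
and use $\TickTimer(k)$, where $a$ is a random neuron with no incoming edges and threshold $\ln(1/p-1)>0$. In both cases there are at most $2\log\min\{t,2k\}+3$ auxiliary neurons, which is within the claimed bound.

In the second case, $a$ ticks independently with probability $p$ in every round $\tau\ge1$. Fix a spike of $x$ in round $\sigma$. Let $A$ and $B$ be the numbers of ticks in the following $t-1$ rounds and the following $2(t-1)$ rounds, respectively. By Lemma~\ref{lem:count}, $A<k$ implies (T1), since further spikes of $x$ only shorten the interval in which ticks are counted. By the same lemma, $B\ge k$ implies (T2). The variables $A$ and $B$ are binomial with means $2k/3$ and $4k/3$. The Chernoff bounds with $\epsilon=1/2$ and $\epsilon=1/4$ give
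\[
\Pr[A\ge k]+\Pr[B<k]\ \le\ e^{-k/18}+e^{-k/24}\ \le\ \delta ,
\]
and the theorem follows. \qed

\paragraph{Proof of Thm.~\ref{thm:pauses}(1).}
Apply Theorem~\ref{thm:upper} with error $\delta/m$. Condition (T2) is vacuous for a spike that does not start a pause. Take a union bound over the at most $m$ spikes that do. \qed

\subsection{A Matching Lower Bound}
Consider a network with $N$ auxiliary neurons that has the guarantees of Theorem~\ref{thm:pauses} in the first $3mt$ rounds, where $\delta\le1/4$. Any of its neurons may be random. There are $S=2^N$ states in which $y$ fires. If $S\ge t$ we are done, so assume that $S<t$.

Let $x$ fire exactly in the rounds $0,3t,\ldots,3(m-1)t$. This input has $m$ pauses. Set $q=1/(2S^3)$.

\begin{claim}\label{clm:pump}
For each of these $m$ rounds $\sigma$, with probability at least $q^{4S}$ the first late firing of $y$ occurs in the rounds $[\sigma+2t,\sigma+3t)$.
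\end{claim}
\begin{proof}
Let $G$ be the event that $y$ does not fire late before round $\sigma$. Let $h=\lfloor(t-1)/S\rfloor\ge1$, so that $t\le(h+1)S\le2hS$. Call the rounds $\sigma+1+ih$ for $0\le i\le S$ \emph{checkpoints}. They all lie in $[\sigma+1,\sigma+t]$.

With probability at least $1-2\delta\ge1/2$, the event $G$ holds and $y$ fires at all $S+1$ checkpoints. In that case two checkpoints have the same state. There are $S\binom{S+1}{2}\le S^3$ choices for this state and these checkpoints. Hence there are a fixed state $s$ in which $y$ fires, and fixed checkpoints $\tau$ and $\tau+\ell$ with $h\le\ell<t$, such that
\[
\Pr[G\wedge s_\tau=s_{\tau+\ell}=s]\ \ge\ q .
\]
Let $\rho$ be the probability that, with $x$ idle, the network is in state $s$ exactly $\ell$ rounds after starting from $s$. By the Markov property, the left-hand side equals $\Pr[G\wedge s_\tau=s]\cdot\rho$. In particular, $\rho\ge q$.

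Let $r$ be the least integer with $\tau+r\ell\ge\sigma+2t$. Then $1\le r\le4S$, since $\tau\le\sigma+t$ and $4S\ell\ge4Sh\ge2t$. Also $\tau+r\ell<\sigma+3t$, since $\ell<t$. Thus $x$ is idle in the rounds $[\tau,\tau+r\ell]$, and the Markov property gives
\[
\Pr[G\wedge s_{\tau+r\ell}=s]\ \ge\ \Pr[G\wedge s_\tau=s]\cdot\rho^{\,r}\ \ge\ q^{r}\ \ge\ q^{4S}.
\]
On this event, $y$ fires late in round $\tau+r\ell$, and it does not fire late before round $\sigma+2t$.
\end{proof}

\paragraph{Proof of Thm.~\ref{thm:pauses}(2).}
The $m$ events of Claim~\ref{clm:pump} are disjoint, so $\delta\ge m\,q^{4S}$. Taking logarithms,
\[
\log(m/\delta)\ \le\ 4S\log(2S^3)\ =\ 2^N(12N+4).
\]
Hence $\Lambda\le N+\log(12N+4)$. Note that $\Lambda\ge1$, as $m/\delta\ge4$. If $N\ge\Lambda$ we are done. Otherwise $12N+4\le16\Lambda$, and therefore $N\ge\Lambda-\log\Lambda-4$. \qed

\end{document}
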